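# The Ackermannian Cost of Learning Stratified Logic Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ILP system TRACY^not learns normal logic programs by turning negative literals into new examples. The number of these examples appears in the exponent of its running time, and it has been argued to be small whenever the given examples are few and shallow. In this paper we determine how large it can be. Suppose that the candidate clauses are stratified, that each makes a bounded number of calls, and that the background knowledge does not use the predicates being learned. For n examples of depth d ≥ 4, the worst case is A_d(n ± O(1)), where A_d is the d-th level of Ackermann's function. The same is true of the size of a smallest solution. Under the Exponential Time Hypothesis, every sound and complete learner needs an exponent A_d(n − O(1)), even for nonrecursive clauses. When the hypothesis space is infinite and given by clause schemes with integer parameters, we obtain unconditional bounds. Deciding whether a stratified solution of depth d exists is complete for the fast-growing class **F**_d for each d ≥ 3, and is Ackermann-complete when d is part of the input.

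## 1 Introduction

A definite program that fits a few simple examples can always be made short: keep one derivation of each positive example and discard all other clauses. The system TRACY [2] exploits this fact by searching among derivations instead of among programs. With negation as failure, discarding a clause can make a negative example derivable. Bergadano, Gunetti, Nicosia and Ruffo [3] met this difficulty with TRACY^not, which adds examples as it learns.

They estimate its cost as |CC|^((n⁺+m)d). Here CC is the set of candidate clauses, n⁺ and m count the given and the added positive examples, and d is the depth of the examples. In their section 8 they argue that few and shallow initial examples will keep m small, but they give no bound. We ask what the bound is, and whether another method could have a better exponent.

A *task* consists of a finite set CC of normal clauses, a background knowledge BK, and ground examples E⁺ and E⁻. We put n = |E⁺| + |E⁻|. The examples and the heads of candidate clauses use *target* predicates. We assume throughout that these do not occur in BK, so that BK fixes the truth value of all other ground literals. A *solution* is a program P ⊆ CC that, with BK, derives every positive example and no negative one. A procedure is *sound* if it outputs only solutions, and *complete* if it finds one whenever there is one.

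**Definition 1** A ground instance of a clause is *active* if its background literals are true. Its head then *calls* the atom of each target literal in its body, *positively* or *negatively* according to the sign. The *depth* of a ground atom is the greatest number of calls in a chain of calls starting from it, using clauses of CC. A task has *depth d* if no example has depth above d. It has *width w* ≥ 1 if no single clause makes a ground atom call more than w atoms.

**Definition 2** A set of clauses is *stratified* [1] if each target predicate can be given an integer, its *stratum*, so that in every clause the positive target literals of the body are no higher than the head, and the negative ones are strictly lower. A task is stratified if CC is.

Depth counts the calls made under a negation too, so our lower bounds cannot hide long computations there. As an illustration, the hypothesis space for *intersection* in [3] is stratified and has width 2, and int(X,Y,Z) has depth at most |X| + |Y|.

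Let f^j denote the j-th iterate of f. The levels of Ackermann's function are

A_1(x) = 2x,  A_{k+1}(x) = A_k^x(1).

Thus A_2(x) = 2^x, and A_3(x) is a tower of x twos. We prove three results.

1. Every solvable stratified task of depth d ≥ 4 and width w has a solution with at most A_d(n+w+3) clauses, however large CC is. The same bound holds for m. For n ≥ 7, some nonrecursive task of width 1 forces both quantities to be at least A_d(n−5).
2. Under the Exponential Time Hypothesis (ETH), the best exponent of a sound and complete procedure is A_d(n ± O(1)), for d ≥ 4, already on a simple class of nonrecursive tasks.
3. If the candidate clauses are generated by schemes with integer parameters, the existence of a stratified solution of a given depth is decidable, but not in primitive recursive time. We find its exact complexity for each depth d ≥ 3.

Several hardness results are known in ILP. Selecting Datalog rules from a list is NP-hard [16]. Finding a short consistent function-free Horn clause is Σ₂ᵖ-complete [8]. The propositional problems of learning answer set programs studied in [10] lie in the low levels of the polynomial hierarchy, and Cohen [6] gives cryptographic barriers to learning recursive programs. These results do not describe how the cost of negation depends on the number and depth of the examples. We know of no such bound for more recent learners of stratified programs either, such as [4].

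Two of our tools come from the verification of counter systems. The computation of Ackermann's function by rewriting vectors follows Schnoebelen [15], and our upper bound is in the spirit of the length bounds for bad sequences in [7]. The new point is that fitting a few examples forces this computation, although no derivation is long.

Section 2 recalls TRACY^not, and section 3 works through a small task. Sections 4 and 5 prove the lower and the upper bound. Section 6 treats arbitrary induction procedures, and section 7 treats schemes. Section 8 discusses the assumptions.

## 2 Review of TRACY^not

A TRACY^not derivation resolves positive literals and skips negative ones. We describe it as a tree.

**Definition 3** A *derivation tree* of a ground atom α is a finite tree of active instances whose root has head α. Each node has one child for each atom β that it calls positively, and that child has head β. The clauses used in such a tree form a *trace* of α.

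For each positive example, TRACY^not chooses a trace and adds it to the current program. An atom skipped in that derivation becomes a negative example. When the current program gives a derivation of a negative example, an atom skipped there becomes a positive example. On backtracking these additions are undone. We take added examples to be ground, and an atom added twice counts as one example.

Say that an atom is *reachable in P* if it is an example, or ends a chain of calls that starts from an example and uses clauses of P. "Example" here means a given one.

**Definition 4** A program P ⊆ CC is *traced* if it is a union of traces, at most one for each atom that is an example or is called negatively in P by an atom reachable in P.

We use only two facts about TRACY^not. Its current program is a union of traces, at most one for each given or added positive example. Every added example is called negatively by an atom reachable in that program. In particular, the current program is always traced. The order of the search plays no role.

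We write exp(x) = 2^x. The value A_k(x) is increasing in x, nondecreasing in k, and at least 2x. It is even for x ≥ 1, and A_k(1) = 2. The recurrence A_{k+1}(x+1) = A_k(A_{k+1}(x)) also gives

exp^j(A_k(x)) ≤ A_k(x+j) for k ≥ 3,  (1)

A_k(x+1) ≤ A_{k+1}(x) for x ≥ 3.  (2)

## 3 Example

The background knowledge for our finite constructions is always the same:

```
lookup(X,Y,[X-Y|_]).
lookup(X,Y,[_|T]) :- lookup(X,Y,T).
```

A *table* T is a ground list of pairs of constants with distinct first components. We use clauses of three forms:

```
p(X) :- lookup(X,Y,T), q(Y).
p(X) :- lookup(X,Y,T), not q(Y).
p(X) :- lookup(X,Y,T).
```

The first two are abbreviated as p ← q T and p ← not q T. The third makes p true on a finite set, and we write it as a fact when that set has one element.

A task is *simple* if its clauses have these forms and no target predicate depends on itself, directly or indirectly. Simple tasks are stratified and have width 1. Prolog runs any subset of their clauses on ground goals without looping or floundering.

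Consider the clauses of figure 1, where z₁, z₂, ⊤ and ⊥ are constants. The positive examples are p01(1), p01(2) and p01(3). The negative examples are p01(z₁) and p01(z₂).

```
1)     p01 ← p10      {1↦⊤, z₁↦z₁,   z₂↦z₂}
2)     p01 ← p20      {2↦⊤, z₁↦z₁,   z₂↦z₂}
3)     p01 ← not p20  {3↦⊥, z₁↦1,    z₂↦2}
4)     p10(⊤)
5)     p20(⊤)
6-7)   p20 ← not p10  {i↦⊥, z₁↦2i−1, z₂↦2i}    i = 1,2
8-11)  p10 ← not p00  {i↦⊥, z₁↦2i−1, z₂↦2i}    i = 1,...,4
12-19) p00(i)                                  i = 1,...,8
```

*Figure 1: A simple task of depth 3.*

1) The positive examples require clauses 1–5.

2) Clauses 1–3 also apply to the negative examples. By clauses 1 and 2, both p10 and p20 must fail on z₁ and z₂. By clause 3, p20(1) and p20(2) must hold.

3) This requires clauses 6 and 7. Since p20 must fail on z₁ and z₂, the atoms p10(1), …, p10(4) must hold.

4) In the same way we need clauses 8–11, and then all eight facts for p00.

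The two doublings happen in sequence, but their depths do not add up. The atom p20(1) never calls p10(1). It only forces the choice of a clause, and another atom, p20(z₁), makes the call through that clause.

## 4 Few Examples Can Force Many Clauses

Fix d ≥ 2. There is a target predicate p_v for each vector v ∈ ℕ^(d−1). Let e_k be the k-th unit vector. The *level* of v ≠ 0 is the least k with v_k > 0, and we then put v⁻ = v − e_k. The *agenda* of v is defined by Ag(0) = ∅ and Ag(v) = {v} ∪ Ag(v⁻).

A *state* is a pair (v,a) with a ≥ 1. If v ≠ 0 has level k, the state has a successor (v′,a′):

- If k = 1, then (v′,a′) = (v⁻, 2a). The state has no children.
- If k ≥ 2, put v[i] = v⁻ + i·e_{k−1}. Then (v′,a′) = (v[a−1], 2). The *children* of the state are v[1], …, v[a−1], and they have level k−1.

In both cases Ag(v′) is obtained from Ag(v) by replacing v with the children. The vector decreases lexicographically, reading from the last coordinate. Hence the *run* of successors from any state repeats no vector and ends at v = 0.

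**Lemma 1** If v has level k, the run from (v,a) reaches (v⁻, A_k(a)). All states in between have level below k.

*Proof:* For k = 1 this is the definition. For k ≥ 2, the first step leads to (v[a−1], 2). Applying the inductive hypothesis a−1 times, we reach v⁻ with the number A_{k−1}^{a−1}(2) = A_{k−1}^a(1) = A_k(a). □

To each state we attach the set C(v,a) of clauses shown in figure 2.

```
v of level 1:
(a) p_v ← not p_v′  {i↦⊥, z₁↦2i−1, z₂↦2i}    1 ≤ i ≤ a

v of level at least 2:
(b) p_v ← p_v[i]    {i↦⊤, z₁↦z₁,   z₂↦z₂}    1 ≤ i < a
(c) p_v[i](⊤)                                1 ≤ i < a
(d) p_v ← not p_v′  {a↦⊥, z₁↦1,    z₂↦2}

v = 0:
(e) p_0(i)                                   1 ≤ i ≤ a
```

*Figure 2: The clauses C(v,a).*

A program *meets* (v,a) if it derives p_v(1), …, p_v(a), and derives neither p_u(z₁) nor p_u(z₂) for any u ∈ Ag(v). The *task of* a state has these atoms as its positive and negative examples. Its set CC is the union of the sets C over the run from that state.

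This task is simple, since calls lead to smaller vectors. It also has depth d. Indeed, atoms with argument ⊤ or ⊥ have depth 0, so atoms with a numerical argument have depth at most 1. By induction on the level k of v, the atoms p_v(z₁) and p_v(z₂) then have depth at most k+1 ≤ d.

**Lemma 2** Let (v,a) be a state of the run with v ≠ 0. A program P ⊆ CC meets (v,a) iff it contains C(v,a) and meets (v′,a′).

*Proof:* Exactly one candidate clause applies to each atom p_v(i) with 1 ≤ i ≤ a, and exactly one to p_u(⊤) for each child u. None applies to an atom with argument ⊥. Hence P derives p_v(1), …, p_v(a) iff C(v,a) ⊆ P.

Assume this inclusion. Between them, p_v(z₁) and p_v(z₂) call p_{v′}(1), …, p_{v′}(a′) negatively, and call p_u(z₁) and p_u(z₂) positively for every child u. They make no other calls, and each of their active instances has exactly one target literal. So both fail iff P derives all atoms of the first group and none of the second. The lemma follows because Ag(v′) is Ag(v) with v replaced by the children. □

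**Theorem 1** In each of the following cases there is a simple task of depth d with exactly one solution, and that solution has at least K clauses:

(i) d ≥ 2, five examples, and K = A_{d−1}(3);

(ii) d ≥ 4, n ≥ 7 examples, and K = A_d(n−5).

Whenever TRACY^not outputs this solution, it has added at least K positive examples.

*Proof:* By Lemma 2, the only solution of the task of a state is CC itself. It includes the facts p_0(1), …, p_0(b), where (0,b) is the last state. For (i), start from (e_{d−1}, 3). Lemma 1 gives b = A_{d−1}(3).

For (ii) we modify the top level so that each of its predicates needs only one negative example. At a state (v,2a) of level d−1, use the successor, children and clauses of (v,a), but split each clause with head p_v in two. The table {i↦y, z₁↦y₁, z₂↦y₂} is replaced by the tables

{2i−1↦y, z₁↦y₁} and {2i↦y, z₁↦y₂}.

The atoms p_v(1), …, p_v(2a) require all the new clauses, and p_v(z₁) makes all the calls formerly made by p_v(z₁) and p_v(z₂). Thus Lemma 2 and the depth bound still hold. No clause applies to p_v(z₂), so it can be omitted from the examples.

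Start from ((n−6)e_{d−1}, 6), which gives 6 positive and n−6 negative examples. By Lemma 1, the run passes through the states ((n−6−j)e_{d−1}, b_j), where

b_0 = 6,  b_{j+1} = A_{d−1}(b_j/2).

All these numbers are even. We claim that b_j ≥ 2A_d(j+1) + 2. This holds for j = 0, and (1) gives the inductive step:

b_{j+1} ≥ A_{d−1}(A_d(j+1) + 1) ≥ exp(A_d(j+2)) ≥ 2A_d(j+2) + 2.

Hence b = b_{n−6} > A_d(n−5).

Finally, p_0 occurs in bodies only under negation. So the fact p_0(i) belongs to no trace except that of the atom p_0(i). None of these atoms is a given example, and TRACY^not must therefore add them all. □

With five examples, depth 5 already forces 65,536 added examples. Depth 6 forces a tower of 65,536 twos. The yes/no queries suggested in [3] do not help, because all these examples are true in the only solution.

## 5 A Matching Upper Bound

We first show that traced programs suffice, which is the idea behind the completeness theorem of [3]. We then bound their size.

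On atoms of finite depth, derivability is determined by induction: P ⊢ α iff some active instance of a clause of P has head α and all its target literals true in P. This agrees with Prolog whenever Prolog terminates without floundering.

**Lemma 3** In a task of finite depth and width, every solution P contains a traced solution.

*Proof:* Start with Q = ∅ and repeat the following step. Take an atom α not yet treated, with P ⊢ α, that is an example or is called negatively in Q by an atom reachable in Q. Choose a derivation tree of α from P whose literals are all true in P, and add its trace to Q. Only finitely many atoms are reachable in CC, so the process stops. The final Q is traced.

We prove two statements for atoms α reachable in Q, by simultaneous induction on depth:

(a) if Q ⊢ α, then P ⊢ α;

(b) if α is the head of a node of a chosen tree, then Q ⊢ α.

For (a), take an instance that derives α in Q. Its positive literals are true in P by (a). Suppose it contained "not β" with P ⊢ β. Then β would have been treated, and (b) would give Q ⊢ β, a contradiction.

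For (b), the positive literals of the node are true in Q by (b). The atoms of its negative literals fail in P, and hence fail in Q by (a).

By (a) and (b), Q is a solution. □

Now fix a stratified task of depth d ≥ 3 and width w, and a traced program P. Calls and reachability will refer to P, while depth still refers to CC. Put

W = 1 + w + … + w^(d−1),  x₀ = (w+1)^d.

A trace of a reachable atom has at most 1 + wW ≤ x₀ clauses, and at most W of them have a target literal in the body. Also x₀ ≥ max(8, 2d).

An *entry* is an example, or an atom called by a reachable atom of a higher stratum. By stratification, the traces that make up P belong to distinct entries. The *rank* of a stratum is the greatest depth of its entries, or 0 if it has none.

We sweep the strata from the highest to the lowest. On reaching a stratum we first *discover* its examples. We then make a *step*, which discovers the entries of lower strata called by its reachable atoms. The *count* is the number of entries of positive depth discovered so far.

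**Lemma 4** If the count is at most x before a step, where x ≥ x₀, then it is at most x^(2d) afterwards. The step at a stratum of rank k discovers only entries of depth below k.

*Proof:* Let s be the stratum. All entries at or above s have already been discovered. A clause of P with its head in s and a target literal in its body lies in the trace of such an entry, and that entry has positive depth. So there are at most xW such clauses, and each atom of s calls at most xWw ≤ x² atoms.

An entry discovered by the step ends a chain of j ≥ 1 calls that starts at an entry of s and has all its callers in s. This proves the second statement. If the new entry has positive depth, then j ≤ d−1. The count thus grows to at most x(1 + x² + … + x^(2d−2)) ≤ x^(2d). □

In particular, steps at rank 0 or 1 leave the count unchanged. Define G_2 = exp³ and, for k ≥ 3,

G_k(x) = A_k(2^x),  H_k(x) = G_k((x+1)^(2d)).

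For x ≥ x₀ we have (x+1)^(2d) ≤ exp(x²) and x² < 2^x, so exp((x+1)^(2d)) + 3 ≤ exp³(x). By (1), it follows that exp³(H_k(x)) ≤ A_k(exp³(x)). Iterating,

exp³(H_k^j(x)) ≤ A_k^j(exp³(x)) for k ≥ 3 and x ≥ x₀.  (3)

**Lemma 5** Let k ≥ 2 and x ≥ x₀. Consider a block of consecutive strata of rank at most k that contain no examples. If the count is at most x before the block, it is at most G_k(x) afterwards.

*Proof:* No entry of depth k is discovered within the block. Hence at most x of its strata have rank exactly k. We use induction on k.

For k = 2, only these strata change the count. By Lemma 4 it ends at most x^((2d)^x) ≤ x^(x^x) ≤ exp³(x).

For k = 3, each stratum of rank 3 takes a bound y ≥ x₀ to y^(2d) ≤ exp²(y). These strata separate at most x+1 blocks of rank at most 2. By (1), the final count is at most

exp^(5x+3)(x) ≤ A_3(6x+3) ≤ A_3(2^x).

For k ≥ 4, cut the block before each stratum of rank k. This gives at most x+1 pieces, each of which takes a bound y ≥ x₀ to at most H_{k−1}(y). By (3) and (1), the final count is at most

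A_{k−1}^{x+1}(exp³(x)) ≤ A_{k−1}^{x+1}(A_k(x+3)) = A_k(2x+4) ≤ A_k(2^x). □

**Theorem 2** Consider a stratified task with n examples, depth d ≥ 3 and width w. Put

S = A_d(n+w+3) if d ≥ 4,  S = A_3(6n + (w+1)³ + 3) if d = 3.

Every traced program has at most S clauses and at most S reachable atoms. Consequently, a solvable task has a solution with at most S clauses, and TRACY^not never holds more than S added examples at a time.

*Proof:* Cut the sweep before each stratum that contains examples. Nothing is discovered before the first cut. Each subsequent piece is a stratum with j ≥ 1 examples, followed by a block without examples. That block has rank at most d−1, since its entries are called by reachable atoms. By Lemmas 4 and 5, the piece takes a bound x ≥ x₀ to at most G_{d−1}((x+j)^(2d)).

We find a bound y ≥ max(n, x₀) on the final count with exp³(y) ≤ S. If d = 3, a piece takes x to at most exp⁵(x+j) ≤ exp^(6j)(x). By (1), y = exp^(6n)(x₀) will do.

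If d ≥ 4, a piece takes x to at most H_{d−1}(x+j−1) ≤ H_{d−1}^j(x), so we put y = H_{d−1}^n(x₀). For k, t ≥ 3, inequalities (2) and (1) give A_{k+1}(t) ≥ exp(A_k(t)) ≥ A_k(t)⁴, because A_k(t) ≥ 16. Hence A_d(w+2) ≥ (w+2)^d ≥ x₀ + 3, and

exp³(x₀) ≤ A_{d−1}(x₀+3) ≤ A_{d−1}(A_d(w+2)) = A_d(w+3).

Now (3) yields exp³(y) ≤ A_{d−1}^n(A_d(w+3)) = S.

In both cases P has at most yW clauses with a target literal in the body, so each atom calls at most y² atoms. There are thus at most n(1 + y² + … + y^(2d)) ≤ y^(2d+2) reachable atoms. Each contributes at most x₀ ≤ y clauses, and y^(2d+3) ≤ exp³(y) ≤ S. The consequences follow from Lemma 3 and section 2. □

For width 1, d ≥ 4 and n ≥ 7, the worst case therefore lies between A_d(n−5) and A_d(n+4).

## 6 A Lower Bound for All Induction Procedures

A large solution need not be hard to find: in Theorem 1 it is all of CC. We now attach a real choice to each forced atom.

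By the sparsification lemma [9], ETH implies that for some δ with 0 < δ < 1, satisfiability of 3-CNF formulas with M clauses cannot be decided in time O(2^(δM)). We use the standard device of dividing a formula into groups, as in the lower bounds of [5]. Below, L is the length of the task, and the constants in O(·) may depend on n and d.

**Theorem 3** Fix d ≥ 4 and n, and consider simple tasks of depth d with n examples.

(i) A sound and complete procedure solves them in time O(L^(A_d(n+5))).

(ii) Under ETH there is a constant c, independent of n and d, such that for n ≥ c no sound and complete procedure solves them in time O(L^(A_d(n−c))).

*Proof:* For (i), test every program with at most A_d(n+4) clauses. This suffices by Theorem 2. Each test evaluates at most L² ground atoms from the bottom up, and the larger exponent absorbs its cost.

For (ii), put c = 7 + ⌈log₂(7/δ)⌉. Take the task of Theorem 1(ii) with n−1 examples. Its last state is (0,K), with K > A_d(n−6).

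Given a 3-CNF formula with M clauses, divide them into K groups of at most ⌈M/K⌉ each. An *option* for group i is an assignment to the variables of that group which satisfies it. Two options *conflict* if they differ on a common variable.

Remove the facts p_0(i), and add the negative example p_0(z₁). Let q be a new target predicate. For each group i and each option σ for it, introduce a constant ⟨i,σ⟩ and two candidate clauses:

- the clause p_0 ← q {i↦i, z₁↦⟨i,σ⟩};
- the clause that makes q true on i and on every ⟨j,τ⟩ such that τ conflicts with σ.

The new task is simple and has n examples. It still has depth d, because every atom of p_0 has depth at most 1. The proof of Lemma 2 is unaffected. So a solution exists iff some set of new clauses derives p_0(1), …, p_0(K) but not p_0(z₁).

Such a set contains, for each i, a clause of the first kind for some option σ_i and a clause of the second kind for some option τ_i. Since p_0(z₁) fails, no σ_i conflicts with any τ_j. Hence σ_i = τ_i, and the σ_i combine into an assignment satisfying the formula. Conversely, the restrictions of a satisfying assignment select a suitable set of clauses.

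The number K is fixed and there are at most K·8^⌈M/K⌉ options. The task therefore has length O(2^(7M/K)) and can be written in that time. Put g = A_d(n−c). By (1), K > 2^(c−6)·g ≥ 7g/δ. A procedure running in time O(L^g) would thus decide satisfiability in time O(2^(δM)), contradicting ETH. □

## 7 A More Compact Hypothesis Space

In practice the user supplies a description from which candidate clauses are generated, such as the Clause Sets of [3] or the metarules of [12]. We consider descriptions that leave integer constants and predicate names open. They may generate infinitely many clauses.

*Expressions* are built from integers and variables by +, − and if-then-else on a condition. *Conditions* are Boolean combinations of inequalities between expressions. This arithmetic serves as the background knowledge. Each tuple s of integers names a target predicate p_s, whose arguments are integers.

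**Definition 5** A *scheme* has the form

p_s(X) :- φ, L_1, …, L_w  where ψ,

in which each L_i is p_{t_i}(f_i) or its negation, and X is a tuple of variables. The tuples of expressions s and t_i, and the condition ψ, use only *parameters*. The tuples f_i and the condition φ may also use X. The scheme *generates* a clause for each choice of integer parameters satisfying ψ.

The problem LEARN_d receives finitely many schemes and ground examples. It asks whether some finite stratified set P of generated clauses is a solution in which the examples have depth at most d, with depth measured in P. In the problem LEARN, d is part of the input.

We use Schmitz's classes [14, Theorem 4.1]. For d ≥ 3, **F**_d consists of the problems decidable in time A_d(p(L)) for some p in 𝓕_{<d}, the union of the levels below d of the extended Grzegorczyk hierarchy. Reductions are taken from 𝓕_{<d} as well. For d = 3 these are the elementary functions, and **F**_3 is called TOWER. The class ACKERMANN is defined in the same way, with time A_{p(L)}(p(L)) and with primitive recursive p and reductions. TOWER-hard problems are not elementary, and ACKERMANN-hard problems are not primitive recursive [14].

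**Theorem 4** LEARN_d is **F**_d-complete for every d ≥ 3. LEARN is ACKERMANN-complete, even with five examples. Hardness holds even when the set of all generated clauses is nonrecursive, has width 1, and gives the examples depth at most d.

*Proof:* *Membership.* Suppose that P is as required. Apply Theorem 2 with CC = P, using 3 in place of d if d < 3. Since n and w are at most the input length L, we obtain a bound S computable from the input. Some subset of P with at most S clauses is again as required.

For each list of at most S schemes, with repetitions, we write a condition saying that their parameters give such a program. Each member c of the list has its own parameters, which must satisfy its ψ. Each occurrence of a target predicate has an integer variable for its stratum. We require equal strata for equal names, and the inequalities of Definition 2.

For an atom α given by expressions, let act_c(α) be the condition that c has an active instance with head α. Let β range over the atoms called by that instance, which are again given by expressions. Put D_{−1} = V_{−1} = false, and

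D_j(α) = ⋀_c ( act_c(α) → ⋀_β D_{j−1}(β) ),

V_j(α) = ⋁_c ( act_c(α) ∧ ⋀_β ±V_{j−1}(β) ),

where ± is the sign of the call. By induction, D_j(α) says that α has depth at most j, and when it holds V_j(α) says that α is derived. We require D_d of all examples, V_d of the positive ones, and ¬V_d of the negative ones.

The whole condition has size (SL)^(O(d+1)). Its satisfiability over the integers can be decided in exponential time: guess the outcome of each comparison, and use the fact that integer linear feasibility is in NP [13]. The total time is elementary in S + L + d. By (1), this proves both upper bounds.

*Hardness.* Take a problem in **F**_d and an input x. A Turing machine can be simulated by a deterministic two-counter machine with elementary slowdown [11]. By (1), there is thus a counter machine which, from a configuration γ₀ encoding x, accepts or rejects within A_d(h−1) steps. Here h ≥ 1 is computable from x in 𝓕_{<d}. A configuration γ is a triple of integers, and its successor γ⁺ is a tuple of expressions in γ. We put γ⁺ = γ for halting configurations.

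We let the numerical arguments of figure 2 carry the configuration, replacing i by the 5-tuple ⟨i,a,γ⟩. The constants z₁, z₂, ⊤ and ⊥ become four distinct 5-tuples with first component 0. Figure 3 shows the resulting clauses. The parameters are v ∈ ℕ^(d−1), i, a ≥ 1 and γ. The restrictions on i and on the level of v in (a), (b), (d) and (e) are those of figure 2.

```
(a) p_v ← not p_v′ {⟨i,a,γ⟩↦⊥, z₁↦⟨2i−1,2a,γ⁺⟩, z₂↦⟨2i,2a,γ⁺⟩}
(b) p_v ← p_v[i]   {⟨i,a,γ⟩↦⊤, z₁↦z₁, z₂↦z₂}
(c) p_v(⊤)
(d) p_v ← not p_v′ {⟨a,a,γ⟩↦⊥, z₁↦⟨1,2,γ⁺⟩, z₂↦⟨2,2,γ⁺⟩}
(e) p_0(⟨i,a,γ⟩)   where γ is accepting
```

*Figure 3: Schemes that simulate a counter machine.*

A table with three entries can be written with a condition φ and if-then-else. For a fixed level, v′ and v[i] are linear in the parameters. So O(d) schemes suffice. As in section 4, the generated clauses are nonrecursive, have width 1, and give every atom depth at most d.

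Use the examples of the state (h·e_{d−1}, 1), with ⟨1,1,γ₀⟩ in place of 1. Let its run have T steps. By Lemma 1 it ends at (0, A_d(h)). A step at most doubles the second component, so by (1)

T ≥ log₂ A_d(h) ≥ A_d(h−1).

Thus the T-th configuration γ_T of the machine is accepting iff x is accepted. At the t-th state (v,a) of the run, read each numerical argument i as ⟨i,a,γ_t⟩.

If γ_T is accepting, the generated clauses along the run form a renamed copy of the task of section 4. By Lemma 2 they are a solution.

Conversely, let P be any solution, and suppose that it meets a state (v,a) of the run with v ≠ 0. Only one generated clause applies to each atom p_v(⟨i,a,γ_t⟩). So P contains the clauses of kinds (a), (b) and (d) for that state. Their instances with heads p_v(z₁) and p_v(z₂) must have false bodies, whatever else P contains. As in Lemma 2, P then meets the next state. By induction P derives p_0(⟨1, A_d(h), γ_T⟩), so γ_T is accepting.

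For a problem in ACKERMANN, the counter machine halts within A_q(q) steps, where q ≥ 3 is primitive recursive in x. Take d = 2q and use the five examples of (e_{d−1}, 3). By (2), the run ends with the number A_{2q−1}(3) ≥ A_q(q+2). Hence T ≥ log₂(A_q(q+2)/3) ≥ A_q(q), and the same argument applies. □

## 8 Discussion and Conclusion

*The role of the assumptions.* Without negation, one trace per positive example gives a solution with at most n(w+1)^d clauses. The procedure of Theorem 4 then takes elementary time even when d varies.

Without stratification there is no bound in terms of n, d and w. Take the fact p(N) and the clauses p ← not p {i↦⊥, z₁↦i+1} for 1 ≤ i < N. With p(1) positive and p(z₁) negative, the depth is 2 and all N clauses are needed.

A single example offers no escape either. In Theorem 1(i), with v = e_{d−1}, add the clause

goal :- p_v(1), p_v(2), p_v(3), not p_v(z₁), not p_v(z₂).

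The one positive example *goal*, of depth at most d+1, now forces the whole program.

*What the bounds mean in practice.* Our tasks are worst cases, and they have very many predicates. This is unavoidable: with t strata, Lemma 4 bounds the count by (n + (w+1)^d)^((2d)^t). The results are therefore compatible with the good behavior reported in [3] on small programs. They show that such behavior must be credited to the hypothesis space as well as to the examples. Our upper bound does not cover background knowledge that calls a target predicate, as in the *hamilton* task of [3].

For stratified tasks of bounded width, the expectation of [3] is correct in one sense: the number and depth of the given examples do bound the number of added ones, independently of CC. But the bound is not primitive recursive, and under ETH no sound and complete method can remove it from the exponent.
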